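# Learning Driven Complex Dynamical Systems Beyond Linear Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for predicting a contractive system whose transition matrix depends on the input, as it does for a quantum system under control pulses. Hazan and Marsden showed that, in linear response, the complexity of a system with spectral angle $\beta$ over a window $W$ is the Shannon number $k^\star\approx\beta W/\pi$. We show that this number controls learning at every drive strength. For random inputs from a fixed alphabet and bounded observation noise, the optimal average squared error after $T$ rounds is $\tilde\Theta((k^\star/T)^{1/3})$, whatever the hidden dimension. The proof compresses any such system, with mean squared error $\epsilon$, to a model of dimension $\tilde O(1/\epsilon)$ whose parameters change only $\tilde O(k^\star)$ times.

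## 1 Introduction

A control pulse acts on a quantum system by changing its Hamiltonian. A token acts on a selective recurrent model by changing its transition matrix. In both cases the output depends on a long product of matrices chosen by the input, and these matrices need not commute. A linear dynamical system describes only the first-order term of the product.

Hazan and Marsden [12] studied complex linear dynamical systems (CLDS) with spectrum in the sector $\mathbb C_\beta=\{|z|\le1,\ |\arg z|\le\beta\}$. They proved that, up to logarithmic factors, $\beta W/\pi$ fixed filters suffice for prediction in any hidden dimension. They propose quantum dynamics as an application, but only in linear-response or reduced-order regimes. This paper removes that restriction. The difficulty is that a strongly driven system responds at all orders up to $W$, so its expansion in the input has exponentially many terms.

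### 1.1 Problem Setup

Inputs are drawn independently from a known law $\nu$ on a set $\Sigma$. Let $g_1,\dots,g_q\in L^2(\nu)$ be known orthonormal functions with span $\mathcal G$. A *driven CLDS* is
$$
x_0=b,\qquad x_t=A(u_t)x_{t-1},\qquad f(u_1,\dots,u_W)=c^\dagger x_W,
$$
where $A(u)=\sum_{a=1}^q g_a(u)A_a\in\mathbb C^{d\times d}$. On an alphabet of $q$ letters, every map $u\mapsto A(u)$ has this form. The dimension $d$ is unknown and arbitrary. Norms of functions are $L^2$ norms under the product law.

Our assumptions concern the averaged dynamics
$$
\Phi(X)=\mathbb E\,A(u)XA(u)^\dagger=\sum_aA_aXA_a^\dagger,\qquad \Phi^\dagger(X)=\sum_aA_a^\dagger XA_a,
$$
which act on matrices with the Frobenius norm. For $\beta\in[0,\pi]$, the class $\mathcal D(\beta)$ consists of the systems satisfying:

- **(C) Contractivity.** $\|b\|,\|c\|\le1$, $\Phi(I)\preceq I$ and $\Phi^\dagger(I)\preceq I$.
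- **(S) Sector condition.** $\|\Phi-\Phi^\dagger\|\le4\beta$.

Cauchy–Schwarz applied to $\langle Y,\Phi X\rangle=\sum_a\langle YA_a,A_aX\rangle$ shows that (C) implies $\|\Phi\|\le1$. Thus (S) is no restriction when $\beta\ge1/2$.

The conditions on $\Phi$ hold whenever $\|A(u)\|\le1$ and some measure-preserving map $u\mapsto\bar u$ satisfies $\|A(\bar u)-A(u)^\dagger\|\le2\beta$. The class includes the following examples.

1. **Sector-bounded transitions.** Each $A(u)$ is normal with spectrum in $\mathbb C_\beta$. Take $\bar u=u$.
2. **Quantum control.** Let $A(u)=e^{-i(H+uV)}$ with $H,V$ Hermitian, $\|H\|\le\beta$, and $u$ symmetric on $q$ values. Take $\bar u=-u$. *No bound on $V$ is needed.* Here $f$ is a transition amplitude. Evolving density matrices instead doubles $\beta$ and covers transition probabilities. After scaling by $1/\sqrt2$, it also covers unit-norm observables of a qubit coupled to an initially maximally mixed environment of any size.
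3. **Linear response.** Let $A$ be normal with spectrum in $\mathbb C_\beta$, let $\|B\|^2\le1/W$ and $\|C\|\le1$, and let $u$ be centered with unit variance. The transition $(1+1/W)^{-1/2}\left(\begin{smallmatrix}1&0\\uB&A\end{smallmatrix}\right)$ gives a system in $\mathcal D(\beta+1/W)$. Up to a constant factor, its output is the windowed response $\sum_{\tau=1}^WCA^{\tau-1}Bu_{W+1-\tau}$ of [12].

In round $n=1,\dots,T$, the learner sees a word $U_n\in\Sigma^W$, predicts $\hat y_n$, and observes $y_n\in\mathbb C$. We assume that $|y_n|\le2$ and that $y_n$ has mean $f(U_n)$ given $U_n$ and the past. Each $U_n$ has marginal law $\nu^W$, and the words may be dependent. This covers both independent experiments and sliding windows of one input stream. The error is
$$
\mathrm{Err}_T=\frac1T\sum_{n=1}^T\mathbb E|\hat y_n-f(U_n)|^2 .
$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $C_0$ denotes a sufficiently large absolute constant.

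### 1.2 Main Results

Put $k^\star=1+\lfloor\beta W/\pi\rfloor$. Informally, the minimax error over $\mathcal D(\beta)$ is
$$
\tilde\Theta\!\left(\Big(\frac{qk^\star}{T}\Big)^{1/3}\right).
$$
Corollary 5.2 gives the upper bound. Theorem 5.3 gives the lower bound, for independent experiments. Three aspects of this result stand out.

1. **The Shannon number survives strong driving.** The number of samples needed is linear in $k^\star$, up to logarithms. It does not depend on the hidden dimension, the drive strength or a stability margin.
2. **Hidden dimension collapses.** Every contractive system is simulated with mean squared error $\epsilon$ by a time-varying recurrence of dimension less than $1/\epsilon$, for any window length (Theorem 3.2).
3. **Nonlinearity changes the exponent.** Accuracy $\epsilon$ costs about $k^\star/\epsilon^3$ samples, compared with $k^\star/\epsilon$ in linear response.

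| Average error, without logarithms | Dynamics | Method |
|---|---|---|
| $k^\star/T$ | linear | Complex spectral filtering [12] |
| $(\pi-\beta)^{-4}/T$ | linear | Second-order preconditioning [17] |
| $q^W/T$ | driven | Regression on all monomials |
| $W(q/T)^{1/3}$ | driven | Tensor-train truncation [19, 24] and a covering bound |
| $(qk^\star/T)^{1/3}$, optimal | driven | **This paper** |

*Table 1. The first two rows are stated for noiseless outputs and arbitrary bounded inputs. The last three refer to the setting of Section 1.1.*

Some assumption on the inputs is necessary. Without independence of the letters, learning takes exponentially many rounds even at $\beta=0$ (Proposition A.1). The rate-optimal algorithm is not efficient, and an efficient one would learn parities with noise. We also give a polynomial-time algorithm for a learner that chooses its inputs.

## 2 Related Work

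**Spectral filtering and preconditioning.** Spectral filtering originates in [13] and was extended to sectors in [12]. Marsden and Hazan [17] subsequently obtained polylogarithmic cumulative error for noiseless linear systems with fixed $\beta<\pi$. These methods use polynomials in a single transition matrix, which do not describe products of noncommuting transitions.

**Bilinear and selective models.** Finite-sample identification of bilinear systems is surveyed in [22]. Xodarev [25] derives minimax rates for selective models whose targets have decaying signature expansions. We assume no decay in the order of the response.

**Hankel approximation.** Our compression uses the method of Adamyan, Arov and Krein [1], developed for time-varying linear systems in [9]. Lemma C.2 is a form of Popescu's multivariable theorem [21], which was connected to weighted automata in [16]. Its fixed-point proof follows Treil and Volberg [23], and we claim no novelty for it. That lemma controls an average over time. Our contribution is to control the error at a prescribed time with an essentially optimal number of parameters.

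**Tensor trains and branching programs.** Standard truncation bounds [19, 24] add one error term per cut, which here gives dimension $O(W/\epsilon)$. Hoza, Pyne and Vadhan [15] showed that permutation branching programs with one accepting state can be fooled independently of their width; see also [5]. Theorem 3.2 is a related width-free phenomenon for general contractions. Algorithm 2 adapts the sequential sweep used in tomography of matrix product states [7, 4].

## 3 Spectral Geometry of Driven Dynamics

In the linear theory, one matrix describes the whole class and yields a universal filter bank. For driven systems, we let the features depend on the system.

**Definition 3.1 (State Information Matrix).** Let $Z_t=\mathbb E\,x_tx_t^\dagger$, and let $d_t(\epsilon)$ be the number of its eigenvalues exceeding $\epsilon$.

Under (C) we have $\operatorname{tr}Z_t\le1$, so $d_t(\epsilon)<1/\epsilon$.

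### 3.1 Information Cutoff and the Number of Pieces

The leading principal components of $x_t$ are optimal features at time $t$, but they need not be computable from those at time $t-1$. The next theorem shows that requiring a recurrence costs no extra dimensions.

**Theorem 3.2 (Recurrent Information Cutoff).** *Assume (C) and let $\epsilon>0$. There are features $\phi_t\in\mathbb C^{d_t(\epsilon)}$, with $\phi_0$ constant and*
$$\phi_t=M_t(u_t)\phi_{t-1}$$
*for matrices $M_t(\cdot)$ with entries in $\mathcal G$, that have the following property. For every $t\le W$ and every unit vector $c$, some $v$ satisfies $\mathbb E|c^\dagger x_t-v^\top\phi_t|^2\le\epsilon$. No family of fewer than $d_t(\epsilon)$ functions has this property at time $t$.*

This recurrence has new parameters at every step. The sector condition allows them to be reused.

**Definition 3.3.** An *$(m,r)$-model* consists of times $0=t_0\le\dots\le t_m=W$, matrices $R_j\in\mathbb C^{r\times r}$, $r\times r$ matrices $M_j(\cdot)$ with entries in $\mathcal G$, and a vector $v\in\mathbb C^r$. Its output is
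$$
v^\top P_m\cdots P_1e_1,\qquad P_j=M_j(u_{t_j})\cdots M_j(u_{t_{j-1}+1})R_j .
$$

**Theorem 3.4 (Shannon-Number Compression).** *Let $0<\epsilon<1$. The response of every system in $\mathcal D(\beta)$ is within squared distance $\epsilon$ of an $(m,r)$-model with*
$$
m=O\big(\beta W+\log^2(2W/\epsilon)\big),\qquad r=O\big(\epsilon^{-1}\log^4(2W/\epsilon)\big).
$$

*Proof sketch.* We discard parts of the state as time advances. The output errors caused by different discards are orthogonal, and the discarded covariances have total trace at most one. We arrange that each discard is spread over about $1/\epsilon$ directions, so that a single readout sees only an $\epsilon$ fraction of it. The errors then sum to $O(\epsilon)$.

The drive may move the state arbitrarily fast. By (S), however, the state *covariances* over a period of length $1/\beta$ are dominated by polylogarithmically many of them. This lets one time-invariant model serve the whole period. Both theorems are proved in Appendix C. ∎

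## 4 Algorithm: Recurrent Spectral Filtering

### 4.1 Aggregation over Compressed Models

Take $m,r$ from Theorem 3.4. Clip the real and imaginary parts of every $(m,r)$-model to $[-2,2]$. Let $\mathcal N$ be a smallest set of functions with values in this box that covers the clipped models to squared distance $\epsilon$. This set does not depend on the unknown system.

> **Algorithm 1.** In round $n$, give each $h\in\mathcal N$ the weight $\exp\big(-\frac1{64}\sum_{i<n}|h(U_i)-y_i|^2\big)$. Predict the weighted average of the values $h(U_n)$.

For $u\in\{\pm1\}$ and $s\in\{0,1\}^W$, the contractions $A(u)=\sum_tu^{s_t}e_te_{t-1}^\dagger$ compute the parity $\prod_tu_t^{s_t}$. A polynomial-time learner for $\mathcal D(1/2)$ from random inputs would therefore learn parities with noise.

### 4.2 Learning the Filters from Chosen Inputs

Suppose now that the learner may run independent experiments on words of its choice. Given integers $\kappa,\Lambda$ and a sequence $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$, padded with zeros, define its *plateau index* as the least $s\ge0$ with
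$$
\sigma_{s+1}\le3\sigma_{s+\kappa}+e^{-\Lambda}.\tag{1}
$$

> **Algorithm 2.** Set $\kappa=\lceil3/\epsilon\rceil$, $\Lambda=\lceil\log(W/\epsilon^2)\rceil$, $N=\lceil q\kappa\Lambda W/\epsilon^2\rceil^2$ and $\phi_0=1$. For $t=1,\dots,W$:
>
> 1. Form $\psi=\phi_{t-1}\otimes(g_a(u_t))_{a\le q}$.
> 2. Draw independent $w,w'\sim\nu^t$ and $v\sim\nu^{W-t}$. Observe $y,y'$ on the words $wv,w'v$. Let $\hat Y_t$ be the Hermitian part of the average of $\bar yy'\psi(w)\psi(w')^\dagger$ over $N$ repetitions.
> 3. Let $s$ be the plateau index of the eigenvalues of $\hat Y_t$, clipped to $[0,1]$. Set $\phi_t=B^\dagger\psi$, where $B$ holds the top $s$ eigenvectors.
>
> Output $\hat f=\hat v^\top\phi_W$, where $\hat v$ is the average of $y\overline{\phi_W}$ over $N$ fresh random words.

## 5 Performance Guarantee

**Theorem 5.1 (Driven CLDS Guarantee).** *For every system in $\mathcal D(\beta)$ and every $0<\epsilon<1$, Algorithm 1 satisfies*
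$$
\mathrm{Err}_T\le4\epsilon+O\!\left(\frac{qk^\star\log^{12}(2W/\epsilon)}{\epsilon^2T}\right).
$$

The second term is the cost of learning about $k^\star$ pieces, each with about $q/\epsilon^2$ parameters. Choose $\epsilon=(qk^\star/T)^{1/3}\log^4(2WT)$, and predict zero if this is at least one.

**Corollary 5.2 (Upper Bound).** *With this choice,*
$$\mathrm{Err}_T=O\big((qk^\star/T)^{1/3}\log^4(2WT)\big).$$

**Theorem 5.3 (Matching Lower Bound).** *For every even $q\ge10$ there is a law $\nu$ on $q$ letters with the following property. Let $\beta\in[0,\pi]$ and $C_0qk^\star\le T\le e^{W/C_0}$. For every learner, some system in $\mathcal D(\beta)$ with unitary transitions, observed in independent noisy experiments, forces*
$$\mathrm{Err}_T=\Omega\big((qk^\star/T)^{1/3}\big).$$

An exponential upper limit on $T$ is necessary, because all responses lie in a space of dimension $q^W$.

**Proposition 5.4 (Chosen Inputs).** *Under (C) alone, Algorithm 2 satisfies $\mathbb E\|\hat f-f\|^2=O(\epsilon)$. It uses $\tilde O(q^2W^3/\epsilon^6)$ experiments and polynomially many arithmetic operations and evaluations of the $g_a$. Its recurrence has dimension $O(\epsilon^{-1}\log(2W/\epsilon))$.*

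These results are proved in Appendices B, A and D, respectively.

## 6 Conclusion

In linear response, the Shannon number counts the filters a predictor needs. Under strong driving, it counts how often a small recurrent model must change its parameters. With the recurrent cutoff, this determines the minimax error in $q$, $k^\star$ and $T$ up to logarithms.

Several questions remain. Our lower bound uses noise and independent experiments, so noiseless outputs or sliding windows may allow better rates. We do not know whether an efficient algorithm with chosen inputs can match Corollary 5.2. Finally, the normalization in (C) excludes high-rank observables measured on pure many-body states.

## A Lower Bounds for Learning a Driven CLDS

**Proof of Theorem 5.3.** The hard system has two registers. One is a clock of the type in [20], run by the drift. The other is scrambled by strong pulses. Weak pulses apply an unknown matrix selected by the clock.

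**The clock.** Let $L=\min\{\lfloor W/2\rfloor,\lceil\pi/\beta\rceil\}$ and $k=\lfloor\lfloor W/2\rfloor/L\rfloor$, with $\pi/0=\infty$. Then $W/5\le kL\le W/2$ and $k=\Omega(k^\star)$.

On $\mathbb C^{\mathbb Z_k}$, let $H$ have eigenvectors $(e^{2\pi ijx/k})_x$ and eigenvalues $2\pi(j-\frac{k-1}2)/(kL)$, for $0\le j<k$. Either $k=1$ or $L\ge\pi/\beta$, so $\|H\|\le\beta$. The state $\psi_t=e^{-itH}e_0$ satisfies
$$
|\psi_t(x)|^2=F(x-t/L),\qquad F(s)=\frac{\sin^2\pi s}{k^2\sin^2(\pi s/k)} .
$$
For $|s|\le1/4$ we have $F(s)\ge(\sin(\pi s)/(\pi s))^2\ge0.8$.

**The scrambler.** Let $r$ be an even square between $(T/(qk^\star))^{1/3}$ and four times that number. The Margulis–Gabber–Galil expander [14, Theorem 8.2] gives permutation matrices $S_1,\dots,S_8$ of size $r$, in inverse pairs, whose average has norm at most $5\sqrt2/8<0.9$ on vectors with sum zero.

**The system.** Write $q=8+2q'$. The letters $1,\dots,8$ each have probability $1/10$. The letters $(a,\pm)$, for $a\le q'$, each have probability $1/(10q')$. The unknown parameter is a family $\theta=(V_{a,x})_{a\le q',\,x\in\mathbb Z_k}$ of Hermitian unitaries of size $r$. With $\sin^2\gamma=1/W$, set
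$$
K(j)=I\otimes S_j,\qquad K(a,\pm)=\cos\gamma\,I\pm i\sin\gamma\sum_xe_xe_x^\dagger\otimes V_{a,x}.
$$
Let $A(u)=(e^{-iH}\otimes I)K(u)$, $b=e_0\otimes e_1$ and $c=\psi_W\otimes e_1$. The $K(u)$ are unitary and come in equally likely inverse pairs $u,\bar u$. Hence $\|A(\bar u)-A(u)^\dagger\|\le2\|H\|$, and the system is in $\mathcal D(\beta)$.

Draw the $V_{a,x}$ as independent Haar conjugates of $I_{r/2}\oplus(-I_{r/2})$. Let $\theta'$ be an independent copy, and put $\Delta_{a,x}=V_{a,x}-V'_{a,x}$.

**Separation of parameters.** Equip a product of groups $U(r)$ with the $\ell_2$-sum of Frobenius metrics. An $\ell$-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-(r-2)s^2/(24\ell^2)}$ [18, Theorem 5.17]. Given $\theta'$, the function $\sum_{a,x}\operatorname{tr}(V_{a,x}V'_{a,x})$ has mean zero and is $2\sqrt{q'kr}$-Lipschitz in the conjugating unitaries. Taking $s=q'kr/2$, we obtain
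$$
\sum_{a,x}\|\Delta_{a,x}\|_F^2\ge q'kr\tag{2}
$$
except with probability $e^{-q'kr^2/768}$.

**Separation of responses.** Fix $\theta,\theta'$ satisfying (2). Condition on the word apart from its signs, and suppose that it has $n$ signed letters. Then $f_\theta-f_{\theta'}$ is a multilinear polynomial in independent uniform signs. If position $t$ carries $(a,\pm)$, the degree-one coefficient of its sign is
$$
i\sin\gamma\,\cos^{n-1}\!\gamma\ \,[\Delta_a(t-1)]_{j'j},\qquad\Delta_a(t)=\sum_xF(x-t/L)\Delta_{a,x}.
$$
Here $j$ is the image of $1$ under the permutations before time $t$, and $j'$ is its preimage under those after time $t$.

Let $J$ consist of the $kL$ positions following $\lceil W/4\rceil$. For $t\in J$, the indices $j,j'$ and the letter $u_t$ are independent. Each index is the endpoint of a walk of at least $W/5$ steps whose transition matrix has norm at most $0.92$ on vectors with sum zero. Since $W\ge C_0\log T$, each index takes every value with probability at least $1/(2r)$. Parseval's identity and $\cos^{2W}\gamma\ge1/4$ give
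$$
\|f_\theta-f_{\theta'}\|^2\ge\frac1{80\,q'Wr^2}\sum_a\sum_{t\in J}\|\Delta_a(t-1)\|_F^2 .
$$

The inner sum covers a full period of $\Delta_a$. Write its arguments modulo $kL$ as $x'L+o$. For each integer $0\le o\le L/4$, the circulant matrix $(F(x-x'-o/L))_{x',x}$ is stochastic with diagonal at least $0.8$. Its least singular value is therefore at least $0.6$. There are at least $L/4$ such offsets, so by (2) the double sum is at least $0.09\,Lq'kr$. Thus
$$
\|f_\theta-f_{\theta'}\|^2=\Omega(1/r).\tag{3}
$$

**Information.** Let $y=\sqrt2(\xi+i\xi')$, where $\xi,\xi'$ are independent signs with means $\operatorname{Re}f/\sqrt2$ and $\operatorname{Im}f/\sqrt2$. For two values $f,f'$ in the unit disk, the corresponding laws of $y$ satisfy
$$
\mathrm{KL}\le|f-f'|^2,\qquad \sum_y\sqrt{p_f(y)p_{f'}(y)}\le e^{-|f-f'|^2/16}\le1-\tfrac1{32}|f-f'|^2 .
$$
These follow, for each sign, from $\mathrm{KL}\le\chi^2$ and from bounding the affinity by $\sqrt{1-\mathrm{TV}^2}$.

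The posterior mean minimizes squared error. The chain rule and the KL bound therefore show that the prior average of $T\,\mathrm{Err}_T$ is at least the mutual information $\mathcal I$ between $\theta$ and the data.

We bound $\mathcal I$ as in [11]. Let $p_\theta$ be the law of the data and $\bar p=\mathbb E_\theta p_\theta$. Jensen's inequality and Cauchy–Schwarz give
$$
\mathcal I\ge-2\log\sum\sqrt{\bar p}\;\mathbb E_\theta\sqrt{p_\theta}\ \ge-\log\mathbb E_{\theta,\theta'}\sum\sqrt{p_\theta p_{\theta'}} .
$$
The experiments are independent, so the last sum is at most $\exp(-T\|f_\theta-f_{\theta'}\|^2/32)$. By (2) and (3),
$$
\mathcal I\ge\min\{q'kr^2/768,\ \Omega(T/r)\}-\log2=\Omega\big((qk^\star)^{1/3}T^{2/3}\big).\qquad∎
$$

**Proposition A.1.** *Let $W=2n+1$, and define $\mathcal D(0)$ using the uniform law on four letters. There is a law on words, with dependent letters, under which every learner has $\mathrm{Err}_T\ge1/2$ for some system in $\mathcal D(0)$ whenever $T\le2^{n-1}$. This holds without noise.*

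*Proof.* Take basis vectors $e_v,e'_v$ indexed by binary strings of length at most $n$. Draw independent signs $\chi_v$ for $|v|=n$. For $a\in\{0,1\}$, set
$$
A(a)e_v=e_{va}\ \ (|v|<n),\qquad A(0)e_v=\chi_ve'_v\ \ (|v|=n),\qquad A(a)e'_{av}=e'_v,
$$
with all other images zero. These are signed partial permutations. Adding two letters with $A(\bar a)=A(a)^\dagger$ makes $\Phi$ self-adjoint.

For $b=e_\emptyset$ and $c=e'_\emptyset$ we have $f(v0v)=\chi_v$. Draw $v$ uniformly in each round. With probability at least $1/2$ it is new, and its sign is then independent of everything observed. ∎

## B Analysis of Main Theorem

**Proof of Theorem 5.1.** We use three standard facts.

- A real function class that is polynomial of degree at most $D$ in $P$ real parameters has pseudo-dimension $O(P\log 2D)$ [2, Theorem 8.3].
- A $[0,1]$-valued class of pseudo-dimension $V$ has an $L^1$ cover of radius $\delta$ and size at most $e(V+1)(2e/\delta)^V$, under any law [2, Theorem 18.4].
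- For an $\alpha$-exp-concave loss, exponential weights over $N$ experts has regret at most $\alpha^{-1}\log N$ on every sequence [6, Section 3.3].

**1. Estimation error.** Write $\Lambda=\log(2W/\epsilon)$. There are at most $(W+1)^m$ choices of breakpoints. For each, the real and imaginary parts of a model are polynomials of degree at most $W+m+1$ in $O(mqr^2)$ real parameters. Clipping does not increase pseudo-dimension. For bounded functions, squared $L^2$ distance is at most a constant times $L^1$ distance. Hence
$$
\log|\mathcal N|=O(mqr^2\Lambda^2)=O(qk^\star\Lambda^{12}/\epsilon^2).
$$
Squared loss is $\frac1{64}$-exp-concave on $[-2,2]^2$, so the regret against each $h\in\mathcal N$ is at most $64\log|\mathcal N|$. The noise is conditionally centered and each $U_n$ has law $\nu^W$. Taking expectations gives
$$
\mathrm{Err}_T\le\|h-f\|^2+\frac{64\log|\mathcal N|}T .
$$

**2. Approximation error.** The observation model implies $|f|\le2$ almost surely. Clipping therefore does not worsen the approximation in Theorem 3.4, and some $h\in\mathcal N$ has $\|h-f\|^2\le4\epsilon$. ∎

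## C Proofs of Theorems 3.2 and 3.4

We identify $\mathcal G^{\otimes t}$ with a space of functions of $u_1,\dots,u_t$, and project random vectors entry by entry. The *residual* of $z$ off a space $\mathcal F$ is the matrix $\mathbb E\,ee^\dagger$, where $e=z-P_{\mathcal F}z$. Eigenvalues are written $\sigma_1\ge\sigma_2\ge\cdots$.

### C.1 Quiet Subspaces

Let $\Gamma:\mathcal H\to\mathbb C^d$ be a bounded operator on a Hilbert space, and suppose $\tau>0$ is not an eigenvalue of $\Gamma\Gamma^\dagger$. Call a subspace *quiet* if $\|\Gamma h\|^2\le\tau\|h\|^2$ on it. By taking adjoints, a closed subspace $\mathcal M$ is quiet exactly when
$$
\operatorname{dist}(\Gamma^\dagger v,\mathcal M^\perp)^2\le\tau\|v\|^2\quad\text{for all }v.\tag{4}
$$

Let $\mathcal H_+$ be the spectral subspace of $\Gamma^\dagger\Gamma$ above $\tau$, and let $\mathcal H_-$ be its orthogonal complement. Give them the equivalent Hilbert norms $\|h\|_\pm^2=\pm(\|\Gamma h\|^2-\tau\|h\|^2)$. Let $\mathcal B$ be the set of contractions $X:\mathcal H_-\to\mathcal H_+$ in these norms, and let $\mathcal M_X=\{h+Xh:h\in\mathcal H_-\}$.

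**Lemma C.1.** *Each $\mathcal M_X$ is closed and quiet, with codimension $\dim\mathcal H_+$. Every quiet subspace lies in some $\mathcal M_X$.*

*Proof.* The quietness inequality for $h_++h_-$ reads $\|h_+\|_+\le\|h_-\|_-$. A quiet subspace is therefore the graph of a contraction defined on a subspace of $\mathcal H_-$, and conversely. Extend that contraction by continuity, and then by zero on the orthogonal complement for $\|\cdot\|_-$. ∎

**Proof of Theorem 3.2.** First suppose that $\tau=\epsilon$ is not an eigenvalue of any $Z_t$. On $\mathcal G^{\otimes t}$, put $\Gamma_th=\mathbb E[h\overline{x_t}]$. Then $\Gamma_t^\dagger v=v^\top x_t$ and $\Gamma_t\Gamma_t^\dagger=\overline{Z_t}$. Independence gives
$$
\Gamma_t\Big(\sum_ah_a\otimes g_a\Big)=\sum_a\overline{A_a}\,\Gamma_{t-1}h_a .
$$
Since $\Phi(I)\preceq I$, the row $[\overline{A_1}\ \cdots\ \overline{A_q}]$ is a contraction. Hence $\mathcal M\otimes\mathcal G$ is quiet whenever $\mathcal M$ is.

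By Lemma C.1 and induction, there are quiet spaces $\mathcal M_t\supseteq\mathcal M_{t-1}\otimes\mathcal G$ of codimension $d_t(\epsilon)$. Their complements satisfy $\mathcal F_t\subseteq\mathcal F_{t-1}\otimes\mathcal G$. Bases $\phi_t$ of these complements obey the required recurrence, and (4) is the error bound.

If $\epsilon$ is an eigenvalue, let $\tau\downarrow\epsilon$ and use compactness of the finite-dimensional Grassmannians. For minimality, define $\Gamma_t$ on all of $L^2(\nu^t)$. By Lemma C.1, every quiet subspace has codimension at least $d_t(\epsilon)$; use $\tau$ slightly above $\epsilon$ if needed. ∎

### C.2 The Time-Invariant Component

Let $z$ have entries in a space $\mathcal F\subseteq\mathcal G^{\otimes t}$. Extend the independent inputs beyond $W$. For $0<\lambda<1$, put
$$
z_\ell=A(u_{t+\ell})\cdots A(u_{t+1})z,\qquad\rho_\ell=\mathbb E\,z_\ell z_\ell^\dagger,\qquad w_\ell=(1-\lambda)\lambda^\ell,\qquad G=\sum_{\ell\ge0}w_\ell\rho_\ell .
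$$

**Lemma C.2 (after [21, 23]).** *Suppose $\tau>\sigma_{r+1}(G)$. There are $\psi_0\in\mathcal F^r$ and a single $r\times r$ matrix $M(\cdot)$, with entries in $\mathcal G$, with the following property. If $\psi_{\ell}=M(u_{t+\ell})\psi_{\ell-1}$ and $E_\ell$ is the residual of $z_\ell$ off the span of the entries of $\psi_\ell$, then*
$$\sum_\ell w_\ell E_\ell\preceq\tau I.$$

*Proof.* Decrease $\tau$ slightly, if necessary, so that it is not an eigenvalue of $G$. Let $\mathcal H$ be the space of sequences $h=(h_\ell)$ with $h_\ell\in\mathcal F\otimes\mathcal G^{\otimes\ell}$ and finite norm $\|h\|^2=\sum w_\ell\mathbb E|h_\ell|^2$. Put $\Gamma h=\sum w_\ell\mathbb E[h_\ell\overline{z_\ell}]$. Then $\Gamma^\dagger v=(v^\top z_\ell)_\ell$ and $\Gamma\Gamma^\dagger=\overline G$, so $\dim\mathcal H_+\le r$.

Define shifts by $(S_ah)_0=0$ and $(S_ah)_{\ell+1}=\lambda^{-1/2}h_\ell\otimes g_a$. They are isometries with orthogonal ranges, and $\Gamma S_a=\lambda^{1/2}\overline{A_a}\Gamma$. As before, $\sum_aS_a\mathcal M$ is quiet whenever $\mathcal M$ is. By Lemma C.1, the set
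$$
\mathcal T(X)=\{X'\in\mathcal B:\ S_a\mathcal M_X\subseteq\mathcal M_{X'}\text{ for all }a\}
$$
is nonempty for each $X\in\mathcal B$. It is defined by the equations
$$
P_+S_a(h+Xh)=X'P_-S_a(h+Xh),\qquad h\in\mathcal H_-,\ a\le q,
$$
where $P_\pm$ project onto $\mathcal H_\pm$. In particular it is convex.

Since $\mathcal H_+$ is finite-dimensional, $\mathcal B$ is compact and convex under pointwise convergence. The equations are preserved under joint limits of $(X,X')$, because $Xh$ converges in norm and the $X'$ are uniformly bounded. The Kakutani–Fan–Glicksberg theorem [10] says that a correspondence with closed graph and nonempty convex values, on a compact convex subset of a locally convex space, has a fixed point. Hence some $\mathcal M=\mathcal M_X$ is invariant under every $S_a$.

The space $\mathcal M^\perp$ has dimension at most $r$ and is invariant under every $S_a^\dagger$. Each $h\in\mathcal H$ satisfies $h_{\ell+1}=\lambda^{-1/2}\sum_a(S_a^\dagger h)_\ell\otimes g_a$. A basis $\psi$ of $\mathcal M^\perp$, padded with zeros, therefore obeys a time-invariant recurrence.

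By (4), each $v$ has a coefficient vector $\alpha$ with $\sum w_\ell\mathbb E|v^\top z_\ell-\alpha^\top\psi_\ell|^2\le\tau\|v\|^2$. Optimizing $\alpha$ separately for each $\ell$ only decreases the left side. ∎

### C.3 The Sector Component

For the rest of this appendix, let $\Lambda=\lceil C_0\log(2W/\epsilon)\rceil$ and $\eta=e^{-\Lambda}$. The next lemma is the only place where (S) is used.

**Lemma C.3 (Covariance Domination).** *There is an integer $p=O(\Lambda^2)$, with $9p\eta\le\epsilon/W$, for which the following holds. Let $\Psi\in\{\Phi,\Phi^\dagger\}$, and let $K\succeq0$ have trace at most one. Let $D\le W$ satisfy $\beta D\le\Lambda$, and let $a_0,\dots,a_D\in[\eta,2]$. Then some $J\subseteq\{0,\dots,D\}$ with $|J|\le p$ satisfies*
$$
\Psi^\ell(K)\preceq\sum_{j\in J}\frac{a_\ell}{a_j}\Psi^j(K)+\eta I\qquad(0\le\ell\le D).
$$

*Proof.* The numerical range of $\Psi$ lies in $\Omega=\{|z|\le1,\ |\operatorname{Im}z|\le2\beta\}$. We first approximate each $z^\ell$ on $\Omega$, to accuracy $\eta^3$, by a function $h_\ell$ from a common space of dimension $O(\Lambda^2)$.

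For $|z|\le1/2$, keep $z^\ell$ if $\ell\le5\Lambda$ and use zero otherwise.

For $|z|>1/2$, write $z=\pm e^{-s}$ with $|\operatorname{Im}s|\le\pi/2$. Then $0\le\operatorname{Re}s\le1$ and $|\sin\operatorname{Im}s|\le4\beta$, so $|\operatorname{Im}s|\le2\pi\beta$. Split this region into $O(\log2W)$ cells, according to the sign and to whether $\operatorname{Re}s$ lies in $[0,1/W]$ or, failing that, in $(2^{-i-1},2^{-i}]$.

On a dyadic cell with $\ell2^{-i}>6\Lambda$, use zero. In every other case $|\ell s|\le13\Lambda$, and we use the first $40\Lambda$ Taylor terms of $e^{-\ell s}$. Because $\operatorname{Re}s\ge0$, the remainder is at most $(13e/40)^{40\Lambda}\le\eta^3$. On each cell the approximants are polynomials in $s$ of degree below $40\Lambda$. This gives a common space of dimension $p=O(\Lambda^2)$, and $9p\eta\le\epsilon/W$ holds for large $C_0$.

Among the vectors $h_\ell/a_\ell$, choose a basis of their span with maximal determinant in absolute value, as in [3]. Let $J$ index this basis. Cramer's rule gives $h_\ell=\sum_{j\in J}\alpha_jh_j$ with $|\alpha_j|\le a_\ell/a_j\le2/\eta$. The *polynomial* $z^\ell-\sum_j\alpha_jz^j$ is therefore at most $3p\eta^2$ in modulus on $\Omega$.

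By the Crouzeix–Palencia theorem [8], a polynomial in an operator has norm at most $1+\sqrt2$ times its supremum on the numerical range. Hence
$$
\Big\|\Psi^\ell(K)-\sum_j\alpha_j\Psi^j(K)\Big\|_F\le9p\eta^2\le\eta .
$$
Take Hermitian parts and use $\Psi^j(K)\succeq0$. ∎

### C.4 Accounting for Discarded State

Put $Q_n=(\Phi^\dagger)^n(cc^\dagger)$. By (C), $Q_n\succeq0$ and $\operatorname{tr}Q_n\le1$.

Consider times $0=t_0\le t_1\le\cdots\le W$ and spaces
$$\mathcal F_0=\mathbb C,\qquad \mathcal F_j\subseteq\mathcal F_{j-1}\otimes\mathcal G^{\otimes(t_j-t_{j-1})}.$$
Let $z^j=P_{\mathcal F_j}x_{t_j}$. Evolve $z^{j-1}$ to time $t_j$ under the true dynamics, and let $E^{j}$ be its residual off $\mathcal F_j$.

**Lemma C.4.** *We have $\sum_j\operatorname{tr}E^j\le1$. If $t_m=W$, then*
$$
\|f-P_{\mathcal F_m}f\|^2=\sum_{j=1}^m\operatorname{tr}(E^jQ_{W-t_j}).
$$

*Proof.* By independence, the evolved vector is the projection of $x_{t_j}$ onto $\mathcal F_{j-1}\otimes\mathcal G^{\otimes(t_j-t_{j-1})}$. Its further projection onto $\mathcal F_j$ is $z^j$. Since $\Phi^\dagger(I)\preceq I$, we obtain $\operatorname{tr}E^j\le\mathbb E\|z^{j-1}\|^2-\mathbb E\|z^j\|^2$, and these bounds telescope.

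The spaces $\mathcal F_j\otimes\mathcal G^{\otimes(W-t_j)}$ decrease with $j$, and the first contains $f$. The projections of $f$ onto them are $c^\dagger A(u_W)\cdots A(u_{t_j+1})z^j$. Successive differences are orthogonal, with squared norms $c^\dagger\Phi^{W-t_j}(E^j)c=\operatorname{tr}(E^jQ_{W-t_j})$. ∎

**Lemma C.5 (Cutting at a Plateau).** *Let $\kappa=\lceil3/\epsilon\rceil$. The plateau index (1) is at most $r_0=\kappa\Lambda$. Consequently, if $z$ has entries in $\mathcal F$ and $\mathbb E\|z\|^2\le1$, some subspace of $\mathcal F$ of dimension at most $r_0$ leaves a residual*
$$\Delta\preceq(\epsilon\operatorname{tr}\Delta+e^{-\Lambda})I.$$

*Proof.* If (1) fails at $s=0,\kappa,\dots,(\Lambda-1)\kappa$, then $\sigma_{\kappa\Lambda+1}\le3^{-\Lambda}$, so it holds at $s=\kappa\Lambda$. For the second claim, keep the first $s$ principal components of $z$, where $s$ is the plateau index of $\mathbb E\,zz^\dagger$. Then $\|\Delta\|=\sigma_{s+1}$ and $\kappa\sigma_{s+\kappa}\le\operatorname{tr}\Delta$. ∎

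### C.5 Proof of Theorem 3.4

Define
$$
L(n)=\max\{1,\min(1/\beta,\,n/\Lambda)\},\qquad N=\sum_{n=1}^W\frac1{L(n)},\qquad\zeta=\frac\epsilon N .
$$
Then $N\le W$ and $N\le\beta W+\Lambda(1+\log W)$. In particular $9p\eta\le\zeta$.

We build a chain as in Lemma C.4. Suppose it has reached time $t=W-n<W$, with a space $\mathcal F$ of dimension at most $r_0$ and projected state $z$. Write $L=L(n)$.

**Claim.** *There is a next piece, of some length $0\le\ell\le n$ and dimension at most $r=pr_0+\lceil p^2/\epsilon\rceil$, that ends in a space of dimension at most $r_0$ and whose residual $E$ satisfies*
$$
\operatorname{tr}(EQ_{n-\ell})+\zeta\le2\epsilon\operatorname{tr}E+6\zeta\ell/L.\tag{5}
$$

If $L=1$, take $\ell=1$ and apply Lemma C.5 to $z_1$, whose entries lie in $\mathcal F\otimes\mathcal G$. This proves (5).

Suppose $L>1$. Use the notation of Section C.2 with $\lambda=e^{-1/L}$, and put $D=\lfloor\Lambda L\rfloor$. Then $D\le n$, $\beta D\le\Lambda$ and $\sum_{\ell>D}w_\ell\le\eta$. The mean of $w$ lies in $[L/(e-1),L]$, and the terms with $\ell>D$ contribute at most $\eta(\Lambda+2)L$ to it. Thus
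$$
\sum_{\ell\le D}w_\ell\,\ell\ge L/2.\tag{6}
$$

**Step 1: the averaged covariance has a small tail.** Put
$$
\delta_\ell=\sum_{i>r_0}\sigma_i(\rho_\ell),\qquad\bar\delta=\sum_{\ell\le D}w_\ell\delta_\ell .
$$
Apply Lemma C.3 to $\rho_\ell=\Phi^\ell(\rho_0)$ with $a_\ell=\delta_\ell+\eta$. Averaging over $\ell$ gives
$$
G\preceq(\bar\delta+\eta)\sum_{j\in J}\frac{\rho_j}{a_j}+2\eta I .
$$
Each $\rho_j/a_j$ is a matrix of rank at most $r_0$ plus a positive semidefinite matrix of trace at most one. Weyl's inequality yields
$$
\sigma_{r+1}(G)\le\frac{p(\bar\delta+\eta)}{\lceil p^2/\epsilon\rceil}+2\eta<\tau:=\frac{\epsilon\bar\delta}p+4\eta .
$$
Lemma C.2 now gives a time-invariant recurrence of dimension $r$ with $\sum w_\ell E_\ell\preceq\tau I$.

**Step 2: one length is good.** Apply Lemma C.3 to $\Phi^\dagger$, with $K=Q_{n-D}$ and all $a_\ell=1$. We obtain $\bar Q\succeq0$ with $\operatorname{tr}\bar Q\le p$ and $Q_{n-\ell}\preceq\bar Q+\eta I$ for every $\ell\le D$. Since $\operatorname{tr}E_\ell\le1$,
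$$
\sum_{\ell\le D}w_\ell\operatorname{tr}(E_\ell Q_{n-\ell})\le p\tau+\eta\le\epsilon\bar\delta+\zeta .
$$
By (6), the $w$-weighted sum over $\ell\le D$ of the left side minus the right side of
$$
\operatorname{tr}(E_\ell Q_{n-\ell})+2\zeta\le\epsilon\delta_\ell+6\zeta\ell/L\tag{7}
$$
is nonpositive. Fix an $\ell\le D$ for which (7) holds.

**Step 3: return to dimension $r_0$.** Apply Lemma C.5 to the projection of $z_\ell$ onto the span of $\psi_\ell$, and call the new residual $\Delta$. By orthogonality, the residual of the whole piece is $E=E_\ell+\Delta$.

The matrix $\rho_\ell-E$ has rank at most $r_0$, so Weyl's inequality gives $\delta_\ell\le\operatorname{tr}E$. Also $\operatorname{tr}(\Delta Q_{n-\ell})\le\epsilon\operatorname{tr}E+\zeta$. Adding this to (7) proves (5).

**Summation.** The function $L$ is nondecreasing, so the ratios $\ell/L$ of successive pieces sum to at most $N$. Summing (5) over the first $m$ pieces and using Lemma C.4 gives
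$$
\sum_{j\le m}\operatorname{tr}(E^jQ_{W-t_j})+m\zeta\le2\epsilon+6\zeta N=8\epsilon .
$$
The construction therefore reaches time $W$ within $8N$ pieces, even if some have length zero. By Lemma C.4, its squared error is at most $8\epsilon$.

Each truncation is a constant linear map on the features and is absorbed into the next $R_j$, or into $v$. After padding with zeros, $P_{\mathcal F_m}f$ is an $(m,r)$-model with $m=O(\beta W+\Lambda^2)$ and $r=O(\Lambda^4/\epsilon)$. Replacing $\epsilon$ by $\epsilon/8$ completes the proof. ∎

## D Proof of Proposition 5.4

Lemmas C.4 and C.5 do not use (S), and they hold with the value of $\Lambda$ in Algorithm 2. The features $\phi_t$ are exactly orthonormal. Their spans form a chain with $t_j=j$ and dimensions at most $r_0=\kappa\Lambda$.

Condition on the steps before $t$. The mean of $\hat Y_t$ is
$$
Y_t=\mathbb E_v\,\mu(v)\mu(v)^\dagger,\qquad\mu(v)=\mathbb E_w\big[\overline{f(wv)}\psi(w)\big].
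$$
Bessel's inequality gives $\operatorname{tr}Y_t\le1$. Each sample has expected squared Frobenius norm at most $16(qr_0)^2$. Hence $\varrho_t=\|\hat Y_t-Y_t\|$ satisfies $\mathbb E\varrho_t\le4qr_0/\sqrt N\le4\epsilon^2/W$.

Let $B_\perp$ hold the discarded eigenvectors, and let $Y^\perp=B_\perp^\dagger Y_tB_\perp$. The discarded state equals $XB_\perp^\dagger\psi$ for some matrix $X$. Then $E^t=XX^\dagger$ and $Y^\perp=X^\dagger Q_{W-t}X$. The loss of this step in Lemma C.4 is $e_t=\operatorname{tr}Y^\perp$. Hölder's inequality for the nuclear norm gives
$$
e_t\le\|Y^\perp\|^{1/2}\,\|Q_{W-t}^{1/2}X\|_1\le\big(\|Y^\perp\|\operatorname{tr}E^t\big)^{1/2}.
$$

Put $\xi_t=4\varrho_t+e^{-\Lambda}$. The plateau rule and Weyl's inequality imply
$$
\|Y^\perp\|\le3\sigma_\kappa(Y^\perp)+\xi_t\le\epsilon e_t+\xi_t .
$$
Clipping does not affect this step, because $0\preceq Y^\perp\preceq I$. Solving the resulting quadratic inequality gives $e_t\le\epsilon\operatorname{tr}E^t+(\xi_t\operatorname{tr}E^t)^{1/2}$. By Lemma C.4, Cauchy–Schwarz and Jensen's inequality,
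$$
\mathbb E\sum_te_t\le\epsilon+\Big(\sum_t\mathbb E\xi_t\Big)^{1/2}\le(1+\sqrt{17})\epsilon .
$$
Estimating the final coefficients adds at most $4r_0/N=O(\epsilon)$. The algorithm uses $(2W+1)N$ experiments and only matrices of size at most $qr_0$. ∎
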